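# Variational Gauss-Newton Inference Can Be Harder than Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Khan, Immer, Abedi and Korzepa showed that each iteration of the variational online generalized Gauss-Newton algorithm (VOGGN) is exact inference in a Gaussian process (GP). We show that this correspondence cannot be extended from single iterations to their limit. For one ReLU neuron with nine weights and a strongly log-concave posterior, VOGGN almost surely fails to converge, for every initialization and every non-summable step-size schedule. Finding an approximate fixed point by any method is PPAD-complete for one neuron, even at constant accuracy and even when the exact posterior can be sampled in polynomial time. Both obstructions extend to a smooth activation and to the diagonal algorithms used in practice. Finally, for well-conditioned posteriors over $P$ weights, we show that the largest Gauss-Newton error that guarantees convergence is of order exactly $P^{-1/2}$.

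## 1 Introduction

Gaussian posterior approximations give a practical route from neural networks to GPs. The DNN2GP method of Khan et al. [1] has two forms. The first starts from a minimum of the loss and yields a GP whose kernel is the neural tangent kernel (NTK). The second starts from variational inference (VI) and yields a new GP at every iteration of VOGGN. Both replace the Hessian by the generalized Gauss-Newton (GGN) matrix, whose form is that of a Gaussian likelihood.

The second form describes one iteration at a time. To attach a GP to a trained network, one would like these GPs to converge. Failing that, one would like to compute a fixed point in some other way. Both goals look modest for log-concave posteriors, where Gaussian VI with the exact Hessian is a convex problem.

We show that neither can be achieved in general. The GGN approximation lets the covariance act on the mean without a matching reaction. Such one-way couplings suffice to build logic gates inside a single neuron while keeping the loss strongly convex. A ring of three gates prevents convergence (Theorem 1), and general circuits make fixed points intractable (Theorem 2). The same holds for the practical variants of the algorithm (Theorem 3). We then determine, up to constants, how accurate the GGN matrix must be to restore convergence (Theorem 4).

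### 1.1 Related Work

VOGGN derives from the variational online Newton method (VON) [2]. Its diagonal, gradient-based variant VOGN [2] has been applied to large networks [3]. Immer [4] develops the GP interpretation further. Wilkinson et al. [5] study related variational Gauss-Newton updates and guarantee that the covariance stays positive semi-definite.

The closest convergence results concern algorithms that optimize the variational objective. For log-concave posteriors, this objective is convex in the mean and a square root of the covariance [6, 7]. Kumar et al. [8] use this to prove linear convergence of a square-root natural-gradient method, and they also consider biased estimates. Further guarantees appear in [9, 10]. The lower bounds in [10, 11] concern the step size and the condition number. Our obstructions hold at a constant condition number: the first for all non-summable step sizes, and the second for all algorithms. We know of no earlier result of either kind for variational Gauss-Newton methods.

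We borrow several tools. The hardness proof reduces from Pure-Circuit [12]; threshold gates were used for PPAD-hardness in [12, 13]. The three-gate ring is the classical ring oscillator. The argument that noise avoids an unstable point follows Pemantle [14] and Brandière and Duflo [15]. Theorem 4 uses the square-root convexity of [6–8] and the spirals of Nash [16].

## 2 VOGGN and Its Gaussian Processes (GPs)

For a model $f_w$ with weights $w\in\mathbb R^P$ and Jacobian $J_w$, we use the regularized squared loss and its GGN matrix:

$$
\bar\ell(w)=\tfrac12\sum_{i=1}^N|f_w(x_i)-y_i|^2+\tfrac\delta2|w|^2,\qquad
G(w)=\sum_{i=1}^NJ_w(x_i)^\top J_w(x_i)+\delta I .
$$

The posterior is proportional to $e^{-\bar\ell}$. VOGGN maintains a Gaussian $q_t=\mathcal N(\mu_t,\Sigma_t)$ with precision $S_t=\Sigma_t^{-1}$:

$$
S_{t+1}=(1-\beta_t)S_t+\beta_tG_t,\qquad \mu_{t+1}=\mu_t-\beta_tS_{t+1}^{-1}g_t. \tag{1}
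$$

Here $g_t$ and $G_t$ are the averages of $\nabla\bar\ell$ and $G$ over fresh Monte Carlo (MC) samples from $q_t$. VON is the same update with $\nabla^2\bar\ell$ in place of $G$.

With one sample $w_t$, Theorem 2 of [1] identifies $q_{t+1}$ with the weight-space posterior of a GP regression model. Its kernel is $J_{w_t}(x)[(1-\beta_t)S_t+\beta_t\delta I]^{-1}J_{w_t}(x')^\top$.

Write $\bar g=\mathbb E_q\nabla\bar\ell$ and $\bar G=\mathbb E_qG$. The small-step limit of (1) is the flow

$$
\dot\zeta=F(\zeta):=(-S^{-1}\bar g,\ \bar G-S),\qquad \zeta=(\mu,S). \tag{2}
$$

Let $\|\cdot\|$ denote the operator norm. We call $q$ an **$\varepsilon$-fixed point** if

$$\|\bar g\|_\infty\le\varepsilon\quad\text{and}\quad\|\bar G-S\|\le\varepsilon,$$

and a fixed point if this holds with $\varepsilon=0$. Taking $\beta_t=1$ and the limit of many samples shows that a fixed point is the posterior of the NTK regression model that it induces. It is thus the variational counterpart of the GP that [1] attaches to a minimum of the loss.

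We say that VOGGN **fails to converge** on a problem if all of the following hold.

1. There is exactly one fixed point.
2. For every initialization, every fixed number of MC samples, and every deterministic sequence $\beta_t\in(0,1]$ with $\sum_t\beta_t=\infty$, the iterates (1) converge with probability zero.
3. The noise-free flow (2) converges only from a Lebesgue-null set of initializations.

## 3 Relating Fixed Points of VOGGN to Circuits via a Single Neuron

In this section $f_w(x)=(w^\top x)_+$ and $\delta=1$. We begin with $n$ nodes, each carrying an affine function

$$h_k(v)=\sum_jW_{kj}v_j-\theta_k .$$

We assume that $|\theta_k|\le2$ and that $W\in\{0,\pm1\}^{n\times n}$ has at most four nonzero entries in each row and column.

**Step A (Dataset):** Node $k$ receives three weights $u_k,v_k,b_k$. Fix positive integers $A$ and $M$, with $M$ even, and put $a_k=A(\sum_jW_{kj}e_{v_j}-\theta_ke_{b_k})$. Each node contributes ten examples.

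| Inputs | Label |
|---|---|
| $Me_{b_k}$ and $Me_{v_k}$ | $M$ |
| $-Me_{b_k}$ and $-Me_{v_k}$ | $-M$ |
| $\pm e_{v_k}\pm e_{u_k}$ (all four) | $-M^2/2$ |
| $a_k\pm e_{u_k}$ | $0$ |

Write $z=w^\top x$. Up to a constant, a pair of examples $(x,y),(-x,y')$ contributes $\frac12z^2-yz_+-y'(-z)_+$ to the loss. It contributes $xx^\top$ to $G$ almost everywhere. Hence $\bar\ell=M^2\ell_0+\ell_1+\text{const}$, where

$$
\begin{aligned}
\ell_0&=\tfrac12\sum_k\Big[(b_k-1)^2+(v_k-1)^2+|v_k+u_k|+|v_k-u_k|\Big],\\
\ell_1&=\tfrac12|w|^2+\sum_k\Big[u_k^2+v_k^2+\tfrac12\sum_\pm(a_k^\top w\pm u_k)_+^2\Big].
\end{aligned}\tag{3}
$$

This loss is 1-strongly convex. Let $\Pi$ project onto the $v$ and $b$ coordinates. Then, almost everywhere,

$$G=M^2\Pi+G_0,\qquad G_0=\nabla^2\ell_1. \tag{4}$$

**Step B (Fixed-Point Equations):** The absolute values in (3) let the variance of $u_k$ move the mean of $v_k$, but they are absent from (4). The squared hinges let the means of other nodes set the variance of $u_k$, but they exert little force compared with $M^2\ell_0$. Signals therefore travel in one direction.

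To make this precise, let $\Phi$ be the standard normal distribution function and let $\psi=2\Phi-1$. For $p>0$, define $V(p)\in(0,1)$ by

$$V(p)+\psi\big(V(p)\sqrt p\big)=1 .$$

The function $V$ is smooth and strictly decreasing. We apply it to vectors coordinatewise.

**Lemma 1.** *Let $\eta=\varepsilon+M^{-2}$ be sufficiently small in terms of $A$. For every $\varepsilon$-fixed point there is $p\in[3,5]^n$ such that $\|\Sigma-\sum_kp_k^{-1}e_{u_k}e_{u_k}^\top\|=O(\eta)$ and, for every $k$,*

$$(\mu_{u_k},\mu_{v_k},\mu_{b_k})=(0,V(p_k),1)+O(\eta),$$

$$p_k=4+\psi\big(A\sqrt{p_k}\,h_k(V(p))\big)+O(\eta). \tag{5}$$

*The implied constants depend only on $A$.*

A proof is given in Appendix A.1.

**Step C (Circuits):** For large $A$, equation (5) is a threshold gate. The output $V(p_k)$ is low when $h_k$ is positive and high when $h_k$ is negative. Three inverters in a ring give our first result.

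**Theorem 1.** *There is a dataset of 30 examples for a ReLU neuron with 9 weights such that the posterior is strongly log-concave and VOGGN fails to converge.*

General circuits give a lower bound for every algorithm. Recall that PPAD is the complexity class for which computing Nash equilibria is complete.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that finding an $\varepsilon_0$-fixed point of VOGGN, for a ReLU neuron with rational data, is PPAD-complete. Hardness holds even when the data entries are bounded by an absolute constant and $\bar\ell$ is 1-strongly convex.*

The proofs are in Appendices A.2–A.4.

**Consequence for the GPs:** For this neuron, $J_{w_t}(x)-J_{w_t}(-x)=x^\top$ almost surely. Under the GP posterior of iteration $t$, the difference $f(x)-f(-x)$ therefore has law $\mathcal N(x^\top\mu_{t+1},x^\top\Sigma_{t+1}x)$. So the GP posteriors fail to converge even in a statistic from which the sampled features cancel.

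**Other Implementations:** The experiments in [1] use a diagonal algorithm. *Diagonal VOGGN* replaces $G$ by its diagonal. *VOGN* replaces it by the diagonal of $\delta I+\sum_i\nabla\ell^{(i)}\nabla\ell^{(i)\top}$, where $\ell^{(i)}$ is the loss of example $i$. The definitions of Section 2 apply to both, with $S$ diagonal.

**Theorem 3.** *Theorem 1 and the hardness statement of Theorem 2 also hold in each of the following settings.*

1. *VOGGN for the softplus activation $T^{-1}\log(1+e^{Tz})$, with $I\preceq\nabla^2\bar\ell\preceq\kappa I$. Here $T$ and $\kappa$ are absolute constants.*
2. *Diagonal VOGGN for a ReLU neuron.*
3. *VOGN for a ReLU neuron, with labels $\pm1$ and a constant factor more examples.*

The proof is in Appendix A.5.

**Comparison with Exact Inference:** All these posteriors can be sampled to any fixed total-variation accuracy in polynomial time [17]. On the softplus problems, VON converges linearly by Theorem 4(a) below, and the Laplace-GGN approximation requires only the minimization of a well-conditioned convex function. Gaussian averaging and the GGN approximation are each tractable here. The hardness comes from combining them.

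## 4 Relating Convergence to the Accuracy of the GGN Approximation

The GGN approximation is justified in [1] by the case of small residuals, in which it is close to the Hessian. The neuron above does not fit its data well. We now ask how close the two matrices must be, and we measure the error uniformly:

$$\Delta=\sup_w\|G(w)-\nabla^2\bar\ell(w)\| .$$

**Theorem 4.**

*(a) For every $\kappa\ge1$ there are $c,C>0$ with the following property. Suppose that $\bar\ell$ is $C^2$, that $I\preceq\nabla^2\bar\ell\preceq\kappa I$, and that $\Delta\le c/\sqrt P$. Then there is a unique fixed point $q_*$. With exact expectations, a constant step size $\beta\le c$, and $\frac12I\preceq S_0\preceq2\kappa I$,*

$$\mathrm{KL}(q_t\|q_*)\le Ce^{-c\beta t}\,\mathrm{KL}(q_0\|q_*).$$

*(b) For every sufficiently large $P$ there is a smooth model with $P$ weights and $\Delta\le18/\sqrt P$ on which VOGGN fails to converge. Its posterior is exactly $\mathcal N(0,I)$, and all its residuals vanish at the minimum of the loss.*

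The proof is in Appendix A.6. Part (b) shows that no fixed relative accuracy guarantees convergence in all dimensions, even with a perfect fit. The instability there involves precision changes of size $P^{-1/2}$ in order $P$ directions. Such changes are small in operator norm but of order one in KL divergence.

## 5 Discussion and Future Work

The identity of [1] is exact at every iteration, and our results do not contradict it. They show that it cannot be strengthened to a general statement about a limiting GP. They also show that damping, acceleration and other modifications cannot find these fixed points efficiently in the worst case, unless PPAD is tractable.

Our examples are worst-case constructions, and the model in Theorem 4(b) is built for the purpose. We do not know how often unstable fixed points arise in ordinary training. It would also be useful to know whether some other curvature approximation keeps the GP interpretation and has tractable fixed points for every log-concave posterior.

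## A Proofs

Positive constants $c,C$ may change from line to line.

### A.1 Proof of Lemma 1

We first bound the mean, then compute the covariance, and finally derive (5).

By sparsity, $I\preceq G_0\preceq CI$, and each partial derivative of $\ell_1$ is a $C$-Lipschitz function of $O(1)$ weights that vanishes at zero. Write $S=M^2\Pi+\bar G_0+E$, where $\bar G_0=\mathbb E_qG_0$ and $\|E\|\le\varepsilon\le\frac12$. In particular, $\|\Sigma\|\le2$.

**The mean is bounded.** This step uses only $\|\Sigma\|\le2$ and $\|\bar g\|_\infty\le1$. Let $B$ be the largest absolute mean of a $v$ or $b$ coordinate, and let $U$ be that of a $u$ coordinate. The $v$ and $b$ components of $\bar g$ give

$$B\le2+CM^{-2}(1+B+U).$$

Suppose that $U>B$. The loss is even in each $u_k$, so we may assume $\mu_{u_k}=U$. Both $u_k+v_k$ and $u_k-v_k$ then have positive mean, so $\mathbb E\,\partial_{u_k}\ell_0\ge0$. Also

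$$\partial_{u_k}\ell_1=3u_k+(a_k^\top w+u_k)_+-(a_k^\top w-u_k)_+\ge3u_k-2(-u_k)_+ .$$

Taking expectations gives $1\ge3U-2\sqrt2$, so $U\le2$. In all cases $U\le\max(B,2)$. Hence $\|\mu\|_\infty\le3$ for large $M$.

**The covariance.** The $uu$ block of $\bar G_0$ is diagonal, with entries

$$p_k=3+\sum_\pm\Pr\nolimits_q(a_k^\top w\pm u_k>0)\in[3,5]. \tag{6}$$

The identity $\Sigma S=I$ gives $\|\Sigma\Pi\|=O(M^{-2})$. Multiplying the same identity on the right by $I-\Pi$ then gives

$$\Sigma\sum_kp_ke_{u_k}e_{u_k}^\top=I-\Pi+O(\eta).$$

This proves the claim about $\Sigma$. In particular, $v_k\pm u_k$ and $a_k^\top w\pm u_k$ all have standard deviation $p_k^{-1/2}+O(\eta)$.

**The equations.** Since the mean is bounded, each coordinate of $\mathbb E\nabla\ell_0$ is $O(\eta)$. Put $\psi_\pm=\psi((\mu_{v_k}\pm\mu_{u_k})\sqrt{p_k})$. We obtain

$$\mu_{b_k}-1=O(\eta),\qquad \psi_+-\psi_-=O(\eta),\qquad \mu_{v_k}-1+\tfrac12(\psi_++\psi_-)=O(\eta).$$

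The derivative $\psi'$ is bounded below on compact sets, so $\mu_{u_k}=O(\eta)$. The map $v\mapsto v+\psi(v\sqrt{p_k})$ has slope at least one, so $\mu_{v_k}=V(p_k)+O(\eta)$. Substituting into (6) gives (5). ∎

### A.2 A Criterion for Failure to Converge

In this subsection $\bar\ell$ is strongly convex, $G\succeq\delta I$ is any measurable symmetric matrix function, and $\nabla\bar\ell$ and $G$ have polynomial growth. Differentiating the Gaussian density shows that $F$ is smooth on $\{S\succ0\}$. All arguments apply equally when $G$ and $S$ are diagonal.

Call a problem **unstable** if $F$ has exactly one zero $\zeta_*$, and $DF(\zeta_*)$ is invertible and has an eigenvalue with positive real part.

**Lemma 2.** *VOGGN fails to converge on every unstable problem.*

*Proof.* The matrices $S_t$ are bounded below, so any limit has $S\succ0$. Let $\mathbb E_t$ denote conditioning on the past. Since $S_{t+1}^{-1}=S_t^{-1}-\beta_tS_{t+1}^{-1}(G_t-S_t)S_t^{-1}$, we have

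$$\zeta_{t+1}=\zeta_t+\beta_t\big(F(\zeta_t)+\xi_t\big)+\beta_t^2\rho_t,\qquad \mathbb E_t\xi_t=0.$$

All conditional moments of $\xi_t$ and $\rho_t$ are bounded while $\zeta_t$ lies in a compact set. By countable exhaustion, it suffices to consider trajectories that stay in one compact set.

**Possible limits.** Suppose first that $\beta_t\ge c$ along a subsequence. Convergence would force $g_t\to0$ along it. On compact sets, $\mathbb E_t|g_t|^2$ is bounded below and $\mathbb E_t|g_t|^4$ is bounded above. The Paley–Zygmund inequality and the conditional Borel–Cantelli lemma therefore exclude convergence.

From now on assume $\beta_t\to0$, and put $B_T=\sum_{t<T}\beta_t$. We have $\sum_t\beta_t^2/B_{t+1}^2<\infty$. By martingale convergence and Kronecker's lemma, the martingale part of $(\zeta_T-\zeta_0)/B_T$ tends to zero. If $\zeta_t\to\zeta_\infty$, the remaining part tends to $F(\zeta_\infty)$. So $\zeta_*$ is almost surely the only possible limit.

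**The noise has an unstable component.** At $\zeta_*$, the noise is an average of independent copies of

$$\Xi(w)=(-S_*^{-1}\nabla\bar\ell(w),\ G(w)-S_*).$$

Because $\bar g$ vanishes at $\zeta_*$,

$$DF(\zeta_*)(a,B)=D(\mathbb E_q\Xi)(a,B)-(0,B).$$

Let $l$ be a complex left eigenvector whose eigenvalue $\lambda$ has positive real part. If $l(\Xi)=0$ almost everywhere, then $\lambda\, l(a,B)=-l(0,B)$ for all $(a,B)$. Taking $a=0$ and then $B=0$ gives $l=0$, which is impossible. Hence $\Pi_+\Xi$ has positive variance, where $\Pi_+$ is the spectral projection for the open right half-plane.

**A repelling coordinate.** By the center-stable manifold theorem [18], the flow has a locally invariant $C^2$ graph through $\zeta_*$ that is tangent to $\ker\Pi_+$. Let $Y(\zeta)$ be the displacement from this graph along the range of $\Pi_+$. Then $DY(\zeta_*)=\Pi_+$.

Invariance gives $DY\cdot F=\mathcal A(\zeta)Y$, where $\mathcal A$ is continuous and $\mathcal A(\zeta_*)$ is the unstable block of $DF(\zeta_*)$. In a suitable inner product, on a small ball $\mathcal U$ around $\zeta_*$,

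$$\langle Y,DY\cdot F\rangle\ge c|Y|^2. \tag{7}$$

A convergent solution of (2) must therefore lie in the null set $\mathcal U\cap\{Y=0\}$ at some integer time. Flow maps are local diffeomorphisms, so property 3 follows.

Extend $Y$ from $\mathcal U$ to a compactly supported $C^2$ function, and put $Y_t=Y(\zeta_t)$. For $\zeta_t\in\mathcal U$,

$$Y_{t+1}-Y_t=\beta_tDY(\zeta_t)\big(F(\zeta_t)+\xi_t\big)+\beta_t^2\rho_t',$$

where $\rho'_t$ has bounded conditional moments. We now use (7) and the positive variance above. After shrinking $\mathcal U$, for large $t$ and $\zeta_t\in\mathcal U$,

$$\mathbb E_t|Y_{t+1}|^2-|Y_t|^2\ge\beta_t^2(2c_1-C|Y_t|-C\beta_t)\ge c_1\beta_t^2, \tag{8}$$

$$|Y_{t+1}|\ge|Y_t|+\beta_t\big\langle Y_t/|Y_t|,DY(\zeta_t)\xi_t\big\rangle-\beta_t^2|\rho'_t|. \tag{9}$$

Here $c_1>0$, and we set $0/|0|=0$.

**Escape.** Let $E_n$ be the event that $\zeta_t\in\mathcal U$ for all $t\ge n$ and $\zeta_t\to\zeta_*$. Take $n$ large, condition on the past up to time $n$, and assume $\zeta_n\in\mathcal U$. Let $\tau$ be the next exit time from $\mathcal U$.

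Since $Y$ is bounded, (8) gives $\mathbb E\sum_{n\le t<\tau}\beta_t^2<\infty$. If $\sum\beta_t^2=\infty$, then $\tau<\infty$ almost surely, and we are done.

Otherwise put $\alpha^2=\sum_{t\ge n}\beta_t^2$ and $r=\frac12\sqrt{c_1}\,\alpha$. Let $\sigma\le\tau$ be the first time from $n$ on at which the process exits $\mathcal U$ or $|Y_t|\ge r$. Suppose $\sigma>n$. The largest jump $J=\sup_{n\le t<\sigma}|Y_{t+1}-Y_t|$ satisfies $\mathbb EJ^4\le C\sum_{t\ge n}\beta_t^4\le C\alpha^4$. Also $|Y_{t\wedge\sigma}|\le r+J\mathbf 1_{\sigma<\infty}$. Summing (8) gives

$$c_1\alpha^2\Pr(\sigma=\infty)\le\tfrac12c_1\alpha^2+C\alpha^2\Pr(\sigma<\infty)^{1/2}.$$

Thus $\Pr(\sigma<\infty)\ge c$, which is also true if $\sigma=n$.

If $\sigma<\tau$, sum (9) from $\sigma$ to $\tau$. Conditionally on the past at $\sigma$, the martingale sum converges, with mean zero and variance at most $C\alpha^2$. By Cantelli's inequality, it is at least $-r/3$ with probability at least $c$. By Markov's inequality, the sum of the remainders exceeds $r/3$ with probability $O(\alpha)$. So, with probability bounded below, either $\tau<\infty$ or $\liminf|Y_t|\ge r/3$.

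We have shown that $\mathbb E_n\mathbf 1_{E_n}\le1-c$ for all large $n$. Since $E_{n_0}\subseteq E_n$ for $n\ge n_0$, Lévy's zero-one law gives $\Pr(E_{n_0})=0$ for every $n_0$. This proves property 2. ∎

**Lemma 3.** *Let $(\nabla\bar\ell_j,G_j)$ converge almost everywhere, under a common polynomial bound, to the gradient and curvature of an unstable problem. Suppose their fixed points lie in a common compact subset of $\{S\succ0\}$. Then problem $j$ is unstable for all large $j$.*

*Proof.* Differentiating the Gaussian density and using dominated convergence gives $F_j\to F$ in $C^1$ on compact sets. The zeros of $F_j$ can therefore accumulate only at $\zeta_*$. For large $j$, the map $\zeta\mapsto\zeta-DF(\zeta_*)^{-1}F_j(\zeta)$ is a contraction of a fixed small ball around $\zeta_*$. So $F_j$ has exactly one zero, and its Jacobian there tends to $DF(\zeta_*)$. ∎

### A.3 Proof of Theorem 1

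Take $n=3$, $\theta=V(4)$ and $h_k(v)=v_{k-1}-\theta$, with indices modulo 3. We show that the problem is unstable when $A$, and then $M$, is large.

**Locating the fixed points.** Without its error term, (5) says that $\operatorname{sign}(p_k-4)=-\operatorname{sign}(p_{k-1}-4)$. On a ring of odd length, this forces $p=(4,4,4)$.

Write $S=M^2\Pi+Q$. By Lemma 1, as $M\to\infty$, all fixed points approach a single point $(\mu^\circ,Q^\circ)$. There $(\mu_{u_k},\mu_{v_k},\mu_{b_k})=(0,\theta,1)$, every probability in (6) equals $\frac12$, and $Q^\circ_{uu}=4I$.

**Uniqueness.** Put $\nu=M^{-2}$ and $D_\nu=\nu\Pi+I-\Pi$. Then $\Sigma=(\Pi+D_\nu Q)^{-1}D_\nu$. This extends smoothly through $\nu=0$, where it equals $Q_{uu}^{-1}\oplus0$. Every absolute value and hinge in (3) involves some $u_k$, so the variance of its argument stays positive. Hence

$$\Psi(\mu,Q,\nu)=(-\nu\bar g,\ \bar G_0-Q)$$

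extends smoothly to a neighborhood of $(\mu^\circ,Q^\circ,0)$, and it vanishes at that point.

Let $(\hat\mu,\hat Q)$ lie in the kernel of its derivative in $(\mu,Q)$ there. The $b$ and $u$ equations give $\hat\mu_b=\hat\mu_u=0$. The $uu$ block of $\bar G_0$ is diagonal, so $\hat Q_{uu}=\operatorname{diag}(\hat p)$. On the variables $\hat v=\hat\mu_v$ and $\hat p$, the derivative is

$$(\hat v_k,\hat p_k)_k\longmapsto\big(-\alpha_1\hat v_k-\alpha_2\hat p_k,\ \ 2A\psi'(0)\hat v_{k-1}-\hat p_k\big)_k, \tag{10}$$

where $\alpha_1=1+2\psi'(2\theta)$ and $\alpha_2=\theta\psi'(2\theta)/4$ are positive. The eigenvalues of (10) solve

$$(\lambda+\alpha_1)(\lambda+1)=-2A\psi'(0)\alpha_2\,\omega,\qquad\omega^3=1. \tag{11}$$

None is zero, because $-\omega$ is never a positive real number. Thus $\hat v=\hat p=0$. At $\nu=0$, the matrix $\bar G_0$ depends only on $\mu$ and $Q_{uu}$, so $\hat Q=0$ as well.

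The implicit function theorem now gives exactly one fixed point for large $M$. The Jacobian of $\Psi$ is invertible there, and hence so is that of $F$.

**Instability.** The dataset is invariant under each sign change $u_k\mapsto-u_k$. The Gaussians invariant under all three are those with $\mu_u=0$ and with each $u_k$ uncorrelated with every other weight. The flow preserves this set, and by uniqueness the set contains the fixed point.

On this set $\bar g_u=0$. Writing $o$ for the remaining coordinates $(v,b)$, the flow is

$$\dot\mu_o=-(I+\nu Q_{oo})^{-1}\nu\bar g_o,\qquad\dot Q=\bar G_0-Q .$$

This vector field is smooth through $\nu=0$. Its Jacobian there is block triangular in the variables $\mu_b$, $(\mu_v,Q_{uu})$ and $Q_{oo}$, with middle block (10).

For $-\omega=e^{i\pi/3}$, equation (11) has a root $\lambda=c\sqrt A\,e^{i\pi/6}+O(1)$. Fix $A$ so large that its real part is positive. By continuity, such an eigenvalue persists for large $M$. Lemma 2 completes the proof. ∎

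### A.4 Proof of Theorem 2

**Hardness.** An instance of Pure-Circuit is a set of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The three nodes of a gate are distinct. Finding a solution is PPAD-complete, even when every node has total degree at most four [12, Theorem 2.1 and Remark 2].

Put $\Gamma=V(3)-V(5)>0$ and $\chi(v)=(v-V(5))/\Gamma$. For a NOR gate with inputs $i,j$ and output $k$, take

$$h_k(v)=\Gamma\big(\chi(v_i)+\chi(v_j)-\tfrac12\big).$$

For a PURIFY gate with input $i$ and outputs $k,l$, take

$$h_k(v)=\Gamma\big(\tfrac13-\chi(v_i)\big),\qquad h_l(v)=\Gamma\big(\tfrac23-\chi(v_i)\big).$$

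Round the three constant terms to rationals, with error at most $\Gamma/100$. These functions satisfy the assumptions of Section 3.

Given an $\varepsilon_0$-fixed point, take $p$ from Lemma 1 and let $\chi_k=\chi(V(p_k))\in[0,1]$. Choose $A$ large, and then $\varepsilon_0+M^{-2}$ small. By (5),

$$h_k(V(p))\ge\tfrac\Gamma{10}\ \Rightarrow\ \chi_k\le0.05,\qquad h_k(V(p))\le-\tfrac\Gamma{10}\ \Rightarrow\ \chi_k\ge0.95. \tag{12}$$

Moreover, $\mu_{v_k}$ determines $\chi_k$ to within $0.01$. None of these choices depends on $n$. Assign 0 to node $k$ if this estimate is at most $0.1$, assign 1 if it is at least $0.9$, and assign $\bot$ otherwise.

If both inputs of a NOR gate are 0, then $h_k/\Gamma\le-0.27$. If some input is 1, then $h_k/\Gamma\ge0.38$. For a PURIFY gate, both normalized values exceed $0.2$ on input 0, and both are below $-0.2$ on input 1. On any input, one of them has absolute value at least $\frac16-0.01$. By (12), every gate is satisfied.

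**Membership.** We use the following result [19, Proposition 2.2]. Finding a point moved by at most a given $\varrho$ is in PPAD for self-maps of a rational box that can be approximated in polynomial time and have Lipschitz constant $2^{\mathrm{poly}}$.

Discard zero inputs. Let $R_0=\sum_i|x_i|(|x_i|+|y_i|)$, and take an integer $R\ge R_0+3$ of polynomial bit length. For $(\mu,\pi)\in[-R,R]^P\times[0,1]^N$, put

$$S=I+\sum_i\pi_ix_ix_i^\top,\qquad s_i^2=x_i^\top S^{-1}x_i .$$

Consider the map

$$(\mu,\pi)\longmapsto\Big(\operatorname{clip}_{[-R,R]}(\mu-\bar g),\ \big(\Phi(x_i^\top\mu/s_i)\big)_i\Big).$$

It is given by elementary Gaussian integrals, and $|x_i|^2/(1+\sum_j|x_j|^2)\le s_i^2\le|x_i|^2$. So the cited result applies.

Take a point moved by at most $\varrho\le1/P$ in each coordinate. For each $j$, either $|\bar g_j|\le\varrho$, or clipping is active. In the second case, $|\mu_j|\ge R-1$ and $\mu_j\bar g_j\le0$. Hence $\mu^\top\bar g\le|\mu|$.

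For $Z\sim\mathcal N(m,s^2)$ we have $m\,\mathbb E[(Z-y)\mathbf 1_{Z>0}]\ge-|m|(s+|y|)$. Hence $\mu^\top\bar g\ge|\mu|^2-R_0|\mu|$. It follows that $|\mu|\le R_0+1$, so no clipping occurs. For $\varrho\le\varepsilon_0/(1+\sum_i|x_i|^2)$, the point is an $\varepsilon_0$-fixed point. ∎

### A.5 Proof of Theorem 3

Fix $A$ and $M$ as above. Constants may now depend on them, but not on $n$.

**Softplus.** Let $\phi(z)=T^{-1}\log(1+e^{Tz})$. Both $\phi$ and $\phi^2$ are convex with bounded second derivatives, and $\phi(z)-\phi(-z)=z$. The examples with labels $\pm M$ therefore contribute convex terms in pairs. All other labels are nonpositive, so their terms are convex too. By sparsity, $I\preceq\nabla^2\bar\ell\preceq\kappa I$, with $\kappa$ depending only on $A$, $M$ and $T$.

We have $|\phi\phi'(z)-z_+|\le C/T$ and $|\phi'(z)-\mathbf 1_{z>0}|\le e^{-T|z|}$. At an $\varepsilon$-fixed point with $\varepsilon\le\frac12$, we have $\frac12I\preceq S\preceq CI$ uniformly in $T$. Each $x_i^\top w$ thus has a bounded density. The point is therefore an $(\varepsilon+C/T)$-fixed point of the ReLU problem.

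For a large constant $T$, this transfers hardness, with $\varepsilon_0$ halved. By Lemma 1, it also confines the fixed points of the ring to a compact set. Lemmas 3 and 2 then transfer Theorem 1.

**Diagonal VOGGN.** Replace $G_0$ by its diagonal in Appendices A.1 and A.3. This preserves the bounds $I\preceq G_0\preceq CI$, the $uu$ block (6), smoothness and the sign symmetries. No other property of $G_0$ was used.

**VOGN.** Let $r\ge M^2$ be even. Replace each example $(x,y)$ by $r^2$ examples with input $x/r$. Give $(r^2+ry)/2$ of them the label $+1$, and the rest the label $-1$. The loss changes only by a constant. With $z=w^\top x$, the outer products of their gradients sum to

$$\Big(1+\frac{z_+^2-2yz_+}{r^2}\Big)\mathbf 1_{z>0}\,xx^\top .$$

At an $\varepsilon$-fixed point of VOGN with $\varepsilon\le\frac12$, we have $\|\Sigma\|\le2$. The first step of Appendix A.1 gives $\|\mu\|_\infty\le3$. The point is therefore an $(\varepsilon+C/r^2)$-fixed point of diagonal VOGGN. For a large constant $r$, we conclude as for the softplus. ∎

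### A.6 Proof of Theorem 4

**Part (a).** We compare VOGGN with natural-gradient descent on a modified variational objective. Constants depend only on $\kappa$, and we assume $\Delta\sqrt P\le\frac14$.

The set $\mathcal K=\{\frac12I\preceq S\preceq2\kappa I\}$ contains every $\bar G$. It therefore contains all iterates and all fixed-point precisions. For $S\in\mathcal K$, strong convexity gives a unique $\mu(S)$ with $\bar g=0$, and $\mu(S)$ is continuous. Brouwer's theorem, applied to $S\mapsto\bar G(\mu(S),S)$, gives a fixed point $q_*$.

Let $R(q)=\mathbb E_q[G-\nabla^2\bar\ell]$ and $R_*=R(q_*)$. With $L=\Sigma^{1/2}$ and $Z\sim\mathcal N(0,I)$, define

$$\mathcal F(\mu,L)=\mathbb E\,\bar\ell(\mu+LZ)+\tfrac12\operatorname{tr}(R_*L^2)-\log\det L .$$

For symmetric $B$, its second derivative in direction $(a,B)$ is

$$\mathbb E\big[(a+BZ)^\top\nabla^2\bar\ell\,(a+BZ)\big]+\operatorname{tr}(R_*B^2)+\operatorname{tr}(L^{-1}BL^{-1}B).$$

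On the convex set of $L$ corresponding to $\mathcal K$, this lies between $\frac34$ and $4\kappa$ times $|a|^2+\|B\|_F^2$. By Gaussian integration by parts, the gradient of $\mathcal F$ is

$$\big(\bar g,\ \tfrac12(DL+LD)\big),\qquad D=\mathbb E_q\nabla^2\bar\ell+R_*-S .$$

It vanishes at $q_*$. Putting $d^2=|\mu-\mu_*|^2+\|L-L_*\|_F^2$, we get

$$\mathcal F-\mathcal F(q_*)\asymp|\bar g|^2+\|D\|_F^2\asymp d^2\asymp\mathrm{KL}(q\|q_*). \tag{13}$$

The last comparison follows from the same second-derivative calculation, applied to $-\log q_*$ in place of $\bar\ell$ and with no $R_*$ term. Pinsker's inequality now gives

$$\|R(q)-R_*\|_F\le\Delta\sqrt P\int|q-q_*|\le C\Delta\sqrt P\,d. \tag{14}$$

Let primes denote the next iterate. Then $S'-S=\beta(D+R(q)-R_*)$ has Frobenius norm $O(\beta d)$ and operator norm $O(\beta)$. The same bounds hold for

$$\Sigma'-\Sigma=-\Sigma'(S'-S)\Sigma\quad\text{and}\quad L'-L=\int_0^\infty e^{-sL'}(\Sigma'-\Sigma)e^{-sL}\,ds .$$

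Therefore, with the error measured in Frobenius norm,

$$L(L'-L)+(L'-L)L=\Sigma'-\Sigma-(L'-L)^2=-\Sigma(S'-S)\Sigma+O(\beta^2d).$$

Taylor's theorem and (14) yield

$$\mathcal F'-\mathcal F\le-\beta\,\bar g^\top\Sigma'\bar g-\tfrac\beta2\operatorname{tr}(D\Sigma D\Sigma)+C\beta(\Delta\sqrt P+\beta)d^2 .$$

If $\Delta\sqrt P$ and $\beta$ are small, the right side is at most $-c\beta d^2$. By (13), this proves the stated rate. Starting at any other fixed point shows uniqueness.

**Part (b).** We first design an unstable curvature for the loss $\frac12|w|^2$, and then realize it by a model.

Let $m=\lfloor P/3\rfloor$. Let $\Pi_1,\Pi_2,\Pi_3$ project onto three disjoint blocks of $m$ coordinates, with indices modulo 3. Fix a smooth nondecreasing function $h$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. Define

$$H(r)=10\,h(r)^2\,\Phi\Big(5+\frac{r-m}{\sqrt m}\Big),\qquad c_k(w)=m^{-1/4}H(|\Pi_{k-1}w|^2)^{1/2},$$

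$$G^\circ(w)=I+\sum_kc_k(w)^2\,\Pi_k .$$

For this loss and curvature, $\bar g=\mu$. The fixed points are therefore given by

$$\mu=0,\qquad S=I+m^{-1/2}\sum_ky_k\Pi_k,\qquad y_k=\gamma_m(y_{k-1}).$$

Here $\gamma_m(y)=\mathbb EH(r_y)$, with $r_y=X/(1+y/\sqrt m)$ and $X\sim\chi^2_m$.

The function $\gamma_m$ is a continuous nonincreasing self-map of $[0,10]$, and so is its third iterate. Hence there is exactly one fixed point, and all its $y_k$ equal a common value $y_m^*$.

If $y$ tends to a limit $y_\infty$ as $m\to\infty$, then $(r_y-m)/\sqrt m$ converges in law to $\mathcal N(-y_\infty,2)$. So $\gamma_m(y)\to10\,\Phi((5-y)/\sqrt3)$ uniformly on $[0,10]$, and $y^*_m\to5$. Differentiate under the expectation and drop the nonpositive term containing $h'$. At $y=y_m^*$,

$$\gamma_m'(y)\le-10\,\mathbb E\Big[h(r_y)^2\,\Phi'\Big(5+\frac{r_y-m}{\sqrt m}\Big)\frac{r_y}{m+y\sqrt m}\Big]\longrightarrow-\frac{10}{\sqrt{6\pi}}<-2 .$$

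The Jacobian of (2) at the fixed point is block triangular, with mean block $-S^{-1}$. The derivative of $\mathbb E_qG^\circ$ takes values in the span of the $\Pi_k$. The eigenvalues of the precision block are therefore $-1$ and

$$-1+\gamma'_m(y_m^*)\,\omega,\qquad\omega^3=1 .$$

For large $m$ none is zero, and two have positive real part. So this problem is unstable.

It remains to construct the model. Fix $m$ and put $\rho(w)=m\sum_kc_k(w)^2/|w|^2$, which vanishes near the origin. The functions $c_k$ and $\rho$ are smooth. The quantities $c_k$, $|\nabla c_k|$, $\rho$ and $|w||\nabla\rho|$ are all bounded.

Take $\delta=\frac12$ and one example with label zero. For a large frequency $\Omega$, let $f_w$ have the outputs

$$\Omega^{-1}c_k(w)\,(\cos\Omega w_j,\ \sin\Omega w_j)\quad\text{for each }j\text{ in block }k,$$

together with the vector $\big(\tfrac12-\Omega^{-2}\rho(w)\big)^{1/2}w$.

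Then $|f_w|^2=\frac12|w|^2$, so $\bar\ell=\frac12|w|^2$ exactly, and the residuals vanish at $w=0$. The pair of outputs for coordinate $j$ contributes $c_k^2e_je_j^\top+\Omega^{-2}\nabla c_k\nabla c_k^\top$ to $G$. The last vector contributes $\frac12I+O(\Omega^{-2})$. Thus $G=G^\circ+O(\Omega^{-2})$ uniformly in $w$.

All fixed points have $\mu=0$ and $\frac12I\preceq S\preceq CI$, so Lemmas 3 and 2 apply for large $\Omega$. Finally, $10\sqrt3<18$, so

$$\Delta\le10/\sqrt m+O(\Omega^{-2})\le18/\sqrt P$$

when $P$, and then $\Omega$, is large. ∎
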